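# Sharp False Discovery Exponents of SLOPE under Deterministic Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between the true positive proportion (TPP) and the false discovery proportion (FDP) of the LASSO, 2-level SLOPE and general SLOPE has been studied for i.i.d. Gaussian designs. We prove that such a trade-off holds for every deterministic design with standardized columns, bounded operator norm, sparse eigenvalues bounded below and $n/p\to\delta<1$, even without noise. The signal has a fraction $\epsilon$ of non-zero entries, drawn from a symmetric, Gaussian-smoothed prior. The bound is uniform over all symmetric convex penalties, including data-dependent ones. It is also sharp on the exponential scale. At power $u\in(0,1)$, the smallest FDP over these designs and penalties is $\exp\{-(1+o(1))\delta/(2(1-\delta)m(u)\epsilon)\}$ as $\epsilon\to0$, for an explicit $m(u)\in(u,1)$. We further determine the exponent of every incoherent design whose Gram matrix has asymptotically equal row norms. The LASSO attains it, so additional penalty levels cannot improve it. In contrast, random tight frames improve the Gaussian exponent by the factor $1/(1-\delta)$, and this is optimal.

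## 1 Introduction

Consider the linear model
$$y=X\beta+w,$$
with design $X\in\mathbb R^{n\times p}$, sparse signal $\beta\in\mathbb R^p$ and noise $w\in\mathbb R^n$. A standard way to select variables is to report the support of
$$\hat b\in\arg\min_b\ \tfrac12\|y-Xb\|^2+J(b).\tag{1.1}$$
SLOPE [4] takes $J(b)=\sum_i\lambda_i|b|_{(i)}$ with $\lambda_1\ge\dots\ge\lambda_p\ge0$. One penalty level gives the LASSO, and two levels give the 2-level SLOPE of Bu, Klusowski, Rush and Wu [8].

Suppose that $n/p\to\delta$, that about $\epsilon p$ coefficients are non-zero, and that $X$ has i.i.d. Gaussian entries. Then these methods cannot combine high power with a vanishing FDP, however strong the signal is. Su, Bogdan and Candès [15] proved this for the LASSO. Bounds for general SLOPE were given in [7], and the 2-level curve was studied in [8].

These results leave open whether the trade-off belongs to the estimator or to the Gaussian ensemble. The authors of [15] expected their negative result to extend to other designs, because independent Gaussian columns are believed to be favorable. The comparison of the LASSO, 2-level SLOPE and SLOPE for non-Gaussian $X$ is posed as an open question in [8].

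We answer this question for variable selection on the exponential scale. With $G=X^\top X$, our main finding is that at power $u$
$$\min\mathrm{FDP}=\exp\Big\{-\frac{1+o(1)}{2\,v\,m(u)\,\epsilon}\Big\},\qquad p\to\infty\text{ and then }\epsilon\to0.\tag{1.2}$$
If we minimize over penalties for a fixed incoherent design, then $v$ is the limit of $\sum_{i\ne k}G_{ik}^2$. If we also minimize over designs, including those with strongly correlated columns, then $v=(1-\delta)/\delta$.

### 1.1 Choices of design matrix

The analyses in [7, 8, 15] rest on approximate message passing (AMP). Precise asymptotics for penalized least squares are also available for correlated Gaussian designs [11] and for designs with sufficiently generic singular vectors [12]. Recently, Tan, Yang and Rush [16] derived a lower bound on the estimation error of separable convex penalties under right-rotationally invariant designs, and showed that a flat spectrum minimizes it. These approaches do not permit an optimization over arbitrary matrices.

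For a deterministic design, exact sign recovery by the LASSO is governed by the irrepresentable condition [19, 22]. Candès and Plan [9] proved exact recovery under incoherence for random supports and signs, at sparsity of order $p/\log p$. Bellec [2] proved lower bounds on the prediction error of convex estimators under general designs. To our knowledge, no published result bounds the FDP of SLOPE from below for deterministic designs under linear sparsity.

The constant $(1-\delta)/\delta$ is that of the Welch bound [20], but (1.2) does not follow from that bound. There are three obstacles.

- The Welch bound controls a variance, whereas a false discovery is a rare event. A few large correlations can carry much variance without ever causing one.
- SLOPE is nonlinear, and even a small nonlinear correction could in principle suppress all of these rare events.
- A deterministic null column supplies no independent randomness.

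### 1.2 Contributions and organization

Our contributions are the following; see also Table 1.

1. We prove a TPP-FDP trade-off for all well-conditioned deterministic designs with $\delta<1$, uniformly over symmetric convex penalties (Theorem 5.4).
2. We find the optimal exponent over these designs and penalties, at every power level and for every prior in our class (Theorem 5.5 and Corollary 6.2).
3. For a fixed incoherent design, we show that the LASSO, 2-level SLOPE and general SLOPE have the same optimal exponent, and we compute it (Theorem 6.1).

| design | $v$ | $\lim\epsilon\log(1/\min\mathrm{FDP})$ | optimal penalty |
|---|---|---|---|
| i.i.d. sub-Gaussian | $1/\delta$ | $\delta/(2m(u))$ | LASSO |
| random tight frame | $(1-\delta)/\delta$ | $\delta/(2(1-\delta)m(u))$ | LASSO |
| any design satisfying (A1) | | at most $\delta/(2(1-\delta)m(u))$ | |

*Table 1. False discovery exponents in the noiseless model.*

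Section 2 states the assumptions. Section 3 reduces all penalties to finitely many oracle estimators. Section 4 contains the main technical step: after a suitable conditioning, the signs of an oracle estimator are exactly independent. Section 5 treats all designs, and Section 6 treats a fixed design. The longer proofs are in Appendix A, and the known results that we use are stated in Appendix B.

## 2 Deterministic design regime

Let $x_i$ be the columns of $X$, and let $P_A^\perp$ be the projection onto the orthogonal complement of $\{x_i:i\in A\}$. We assume the following.

- **(A1)** We have $n/p\to\delta\in(0,1)$ and $\|x_i\|=1$. For constants $\kappa\ge1$ and $\epsilon_0>0$, we have $\|G\|\le\kappa$, and $\lambda_{\min}(G_{AA})\ge1/\kappa$ whenever $|A|\le2\epsilon_0p$.
- **(A2)** The $\beta_i$ are i.i.d. Each is zero with probability $1-\epsilon$, where $0<\epsilon\le\epsilon_0$. Otherwise it is distributed as $\Pi^*=\Pi^\circ+s_0Z$, where $\Pi^\circ$ is bounded and symmetric, $Z$ is an independent standard normal, and $s_0>0$.
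- **(A3)** The noise $w\sim N(0,\sigma^2I_n)$ is independent of $\beta$, with $0\le\sigma\le1$.

Assumption (A1) is a form of the sparse Riesz condition [21], and it forces $\epsilon_0<1/2$. After column normalization, it holds with probability tending to one for i.i.d. sub-Gaussian entries, for Gaussian rows with a well-conditioned covariance, and for $n$ rows of a Haar orthogonal matrix. Our results apply conditionally on such a design.

### 2.1 TPP and FDP

Let $S$ and $\hat S$ be the supports of $\beta$ and $\hat b$. Then
$$\mathrm{TPP}=\frac{|\hat S\cap S|}{|S|},\qquad \mathrm{FDP}=\frac{|\hat S\setminus S|}{|\hat S|}.$$

**Definition 2.1.** A *fit* is any non-zero minimizer of (1.1), for any convex $J:\mathbb R^p\to\mathbb R$ that is invariant under permutations and sign changes. Fix $u\in(0,1)$, $R>1$ and $\lambda_0>0$. The class $\mathcal F(u)$ consists of all fits with $\mathrm{TPP}\ge u$ such that either

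(a) $\mathrm{TPP}\le1-1/R$, or

(b) $J$ is a SLOPE penalty with $\lambda_0\le\lambda_p\le\lambda_1\le R\lambda_p$.

The penalty may depend on the data, and even on $\beta$. Case (a) covers every penalty away from full power. Case (b) reaches full power. Our bounds will not depend on $\lambda_0$, so the signal may be arbitrarily strong relative to the penalty.

Define $\theta_u$ by $\mathbb P(|\Pi^*|>\theta_u)=u$, and set
$$m_\theta=\mathbb E\min\{(\Pi^*/\theta)^2,1\},\qquad m(u)=m_{\theta_u}.$$
The function $m_\theta$ is continuous and decreasing in $\theta$, and $u<m(u)<1$.

Positive constants $c,C$ may depend on $(\delta,\kappa,\epsilon_0,\Pi^*,u,R)$. They never depend on $\epsilon,\sigma,\lambda_0,p$ or otherwise on $X$. "With high probability" refers to $p\to\infty$ with all other parameters fixed.

## 3 Scalar functions and the oracle estimator

Let $\Psi_\theta$ be the set of odd, non-decreasing, 1-Lipschitz functions that equal the identity on $[-\theta,\theta]$. The next lemma is a finite-sample counterpart of the asymptotic separability results in [10, 14].

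**Lemma 3.1.** *For a fit $\hat b$, let $\hat g=X^\top(y-X\hat b)$ and $\hat z=\hat b+\hat g$. There are $\hat\theta\ge0$ and $\hat\psi\in\Psi_{\hat\theta}$ such that $\hat g_i=\hat\psi(\hat z_i)$, and $\hat b_i\neq0$ if and only if $|\hat z_i|>\hat\theta$. For SLOPE, $\hat\theta\ge\lambda_p$ and $\|\hat\psi\|_\infty\le\lambda_1$.*

*Proof.* Since $\hat g\in\partial J(\hat b)$, we have $\hat g^\top\hat b\ge\hat g^\top P\hat b$ for every signed permutation $P$. Hence $\hat b_i\hat g_i\ge0$ and $(|\hat b_i|-|\hat b_j|)(|\hat g_i|-|\hat g_j|)\ge0$.

Put $\hat\theta=\min_{i\in\hat S}|\hat g_i|$. Define $\hat\psi$ on $[0,\infty)$ by interpolating linearly through $(0,0)$, $(\hat\theta,\hat\theta)$ and the points $(|\hat z_i|,|\hat g_i|)$, and keep it constant beyond the last point. The inequalities above give all the stated properties. For SLOPE, $|\hat g_i|\le\lambda_1$ for all $i$, and $|\hat g_i|\ge\lambda_p$ on $\hat S$. ∎

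### 3.1 The oracle estimator

We now apply a fixed $\psi\in\Psi_0$ on the true support only, as in the primal-dual witness of [19] and the heuristic in [15, Section 3.2]. The event $|S|>3\epsilon p/2$ is exponentially unlikely. We set all oracle quantities to zero on it, and exclude it whenever we condition on $S$. Let
$$K=G_{SS}^{-1},\qquad M=K-I,\qquad h=KX_S^\top w,\qquad \mathcal T(z)=z+M\psi(z).$$
Note that $\|M\|\le\kappa$.

**Lemma 3.2.** *The map $\mathcal T$ is a bijection of $\mathbb R^S$. Its inverse is $(1+\kappa^2)$-Lipschitz, and $\Gamma=\psi\circ\mathcal T^{-1}$ is $\kappa$-Lipschitz. If $d=\mathcal T(z)-\mathcal T(z')$ is supported on $L$, then $\|(z-z')_L\|\ge\|d\|/(4\kappa^3)$.*

*Proof.* Put $x=z-z'$ and $a=\psi(z)-\psi(z')$, so that $d=x+Ma=(x-a)+Ka$. Since $a_i(x_i-a_i)\ge0$, we get $\|a\|^2\le\kappa\,a^\top d$. This gives both Lipschitz bounds. The range of $\mathcal T$ is closed, and it is open by invariance of domain.

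If $d$ is supported on $L$, then $\|a\|^2\le\kappa\|x_L\|\|d\|$ and $\|d\|\le\|x_L\|+\kappa\|a\|$. These imply the last claim. ∎

The *oracle* is defined by
$$z_S=\mathcal T^{-1}(\beta_S+h),\qquad b_S=z_S-\psi(z_S),\qquad b_{S^c}=0,\qquad g=X^\top(y-Xb).$$
We also put $z_k=g_k$ for $k\notin S$. A direct calculation gives $g_S=\psi(z_S)$ and
$$g_k=x_k^\top P_S^\perp w+\sum_{i\in S}B_{ki}\psi(z_i),\qquad B_k=KG_{Sk},\quad\|B_k\|^2\le\kappa\qquad(k\notin S).\tag{3.1}$$
If $\beta_i$ has an independent $N(0,s^2)$ component, Lemma 3.2 with $L=\{i\}$ gives
$$\mathbb P(|z_i|\le t\mid S)\le Ct/s\qquad(i\in S).\tag{3.2}$$

### 3.2 Concentration and stability

We call a random vector $Y$ *$\nu$-sub-Gaussian* if $\mathbb E\exp(x^\top Y)\le\exp(\nu^2\|x\|^2)$ for all $x$. The next three lemmas are proved in Appendix A.1.

**Lemma 3.3.** *Fix $S$. Let $\beta_i=c_i+s\xi_i$ for $i\in S$, with symmetric $c_i$ and standard normal $\xi_i$, all independent. Then $\psi(z_S)$ is $C'(A+\sigma)$-sub-Gaussian in either of the following cases.*

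*(i) Each $\beta_i$ satisfies a log-Sobolev inequality with constant $A^2$. Here $C'$ depends only on $\kappa$.*

*(ii) We have $\|\psi\|_\infty\le A$ and $0<s\le A$. Here $C'$ depends only on $\kappa$ and $A/s$.*

Case (ii) is what makes our results uniform in the signal strength. Put
$$\nu=\min\{1,\|\psi\|_\infty\}+\sigma.$$
Under (A2), we use (ii) with $s=A=\|\psi\|_\infty$ when $\|\psi\|_\infty\le s_0$, and (i) with Fact B.1 otherwise. It follows that, given $S$, the vector $g$ is $C\nu$-sub-Gaussian and $z_S$ is $C$-sub-Gaussian.

A union bound over nets of sparse unit vectors then shows that, for fixed $\gamma\le1/2$, with high probability
$$\max_{|F|\le\gamma p}\|g_F\|^2\le C\nu^2p\,\gamma\log(1/\gamma),\qquad\max_{|F|\le\gamma p}\|z_F\|^2\le Cp\,\gamma\log(1/\gamma).\tag{3.3}$$
By Lemma 3.2, we also have $\|z_S\|^2\le C|S|$ with high probability. Since $z_S-\beta_S=h-M\psi(z_S)$,
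$$\mathbb E[(z_i-\beta_i)^2\mid S]\le C\big(\sigma^2+(M^2)_{ii}\big).\tag{3.4}$$

**Lemma 3.4.** *For bounded Lipschitz $f$, the averages $p^{-1}\sum_{i\in S}f(z_i)$ and $p^{-1}\sum_{i\notin S}f(z_i)$ differ from their means by $o_{\mathbb P}(1)$.*

We have $\mathbb E\|M\|_F^2\le\kappa^2\,\mathbb E\|G_{SS}-I\|_F^2\le\kappa^3\epsilon^2p$. Hence (3.4) and Lemma 3.4 give
$$\Big|\frac1{|S|}\sum_{i\in S}f(z_i)-\mathbb Ef(\Pi^*)\Big|\le C\,\mathrm{Lip}(f)(\sigma+\sqrt\epsilon)+o_{\mathbb P}(1).\tag{3.5}$$

**Lemma 3.5.** *Let $\mathcal C$ be a set of pairs $(\theta,\psi)$ with $\psi\in\Psi_\theta$. Let $0<\gamma\le\epsilon/2$ and $\zeta>0$. There is a finite $\mathcal N\subset\mathcal C$ for which the following holds with high probability. For every fit with $(\hat\theta,\hat\psi)\in\mathcal C$ and $|\hat S\setminus S|\le\gamma p$, the oracle of some $(\theta,\psi)\in\mathcal N$ satisfies*
$$p^{-1}\big(\|\hat b-b\|^2+\|\hat g-g\|^2\big)\le C\nu^2\gamma\log(1/\gamma)+\zeta.$$
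*If $\theta$ is bounded on $\mathcal C$, we may also require $|\theta-\hat\theta|\le\zeta$.*

## 4 Conditional independence of the signs

The summands in (3.1) are dependent, because each $z_i$ depends on the whole signal. We remove this dependence in two steps. First, a change of variables from the signal to the estimator shows that the signs follow an Ising model given the magnitudes. A related change of variables for the LASSO appears in [23]. Second, the Hubbard–Stratonovich transform, as used in [1], writes this Ising model as a mixture of product measures.

Call $(\theta,\psi)$ *regular* if
$$\psi\in\Psi_\theta,\qquad0<\theta\le R_1,\qquad\min\{1,\|\psi\|_\infty\}\le R_1\theta,$$
where the constant $R_1\ge1$ is fixed in Section 5.2. For a regular pair, $\nu\le R_1(\theta+\sigma)$.

For a regular pair with $\sigma\le\theta$, the *normalized model* is obtained by dividing all variables by $\theta$. In this model $\theta=1$ and $\sigma\le1$. For any fixed $0<s<\min\{1,s_0/R_1\}$, we can write $\beta_i=c_i+s\xi_i$ on $S$, with $c_i$ symmetric and almost surely non-zero. We also allow the law of each $|c_i|$ to be reweighted by a density with values in $[s,1/s]$.

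In this setting, $\psi(z_S)$ is $C_s$-sub-Gaussian given $S$, and (3.4) holds with a constant $C_s$ that depends on $s$. This follows from Lemma 3.3(i) and Fact B.1 if the original threshold is at least $1/R_1$, and from Lemma 3.3(ii) otherwise. Put
$$\tau_i=\operatorname{sign}(c_i),\qquad\omega_i=\tau_i\psi(z_i).$$

**Lemma 4.1.** *In the normalized model, let $0<\alpha\le1$, and let $\Lambda\succeq M^2$ be a diagonal matrix determined by $S$. On an enlarged probability space, there is a $\sigma$-field $\mathcal G$ with the following properties.*

*(i) The variables $S$, $w$, $|c|$ and $\omega$ are $\mathcal G$-measurable.*

*(ii) Given $\mathcal G$, the $\tau_i$ are independent, with $\mathbb P(\tau_i=\pm1\mid\mathcal G)\propto e^{\pm H_i}$.*

*(iii) With $r_i=\alpha+\Lambda_{ii}/\alpha$,*
$$\mathbb E\big[|H_i|+|z_i-\beta_i|\,\big|\,S\big]\le C_s(\sigma+r_i+\sqrt{r_i}).$$

*Given $(S,|c|)$, the construction does not depend on the law of $(S,|c|)$.*

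*Proof.* Condition on $(S,w,|c|)$, and let $\chi_i=\tau_i(z_i-c_i)$. Then $\omega_i=\psi(|c_i|+\chi_i)$, and the oracle equation becomes
$$s\xi=V\tau-h,\qquad V=\operatorname{diag}(\chi)+M\operatorname{diag}(\omega).$$
For fixed $\tau$, the map $\chi\mapsto\xi$ is a bi-Lipschitz bijection. Its Jacobian has absolute value proportional to $|\det(I+M\operatorname{diag}\psi'(|c|+\chi))|$. This does not depend on $\tau$, because $\psi'$ is even. Therefore, given $\chi$, the law of $\tau$ is proportional to
$$\exp\{-\tau^\top W\tau/(2s^2)+\tau^\top V^\top h/s^2\},\qquad W=V^\top V-\operatorname{diag}(\chi^2).$$

Let $N$ be the diagonal matrix with $N_{ii}=\alpha\chi_i^2+2\omega_i^2\Lambda_{ii}/\alpha$. Young's inequality gives $-N\preceq W\preceq N$. With a new standard normal vector $Z'$, set
$$Y=(N-W)\tau/s^2+(N-W)^{1/2}Z'/s.$$
As a function of $\tau$, the likelihood of $Y$ is proportional to $\exp\{\tau^\top Y-\tau^\top(N-W)\tau/(2s^2)\}$. In the posterior the terms in $W$ cancel, and $\tau^\top N\tau$ does not depend on $\tau$. This proves (i) and (ii), with $\mathcal G$ generated by $(S,w,|c|,\chi,Y)$ and $H=Y+V^\top h/s^2$.

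Substituting $V\tau-h=s\xi$, we obtain
$$s^2H_i=N_{ii}\tau_i+\chi_i(z_i-\beta_i)-s\omega_i(M\xi)_i+s\big((N-W)^{1/2}Z'\big)_i.$$
Given $S$, both $\chi_i$ and $\omega_i$ have second moment at most $C_s$, so $\mathbb E[N_{ii}\mid S]\le C_sr_i$. Now (iii) follows from (3.4) and Cauchy–Schwarz, using $(M^2)_{ii}\le\Lambda_{ii}\le r_i^2$ and $(N-W)_{ii}\le2N_{ii}$. ∎

## 5 TPP-FDP trade-off for all designs

### 5.1 Main ingredients

A null variable can be pushed past the threshold by a few strongly correlated neighbors, by many weak correlations, or by both. The following definition combines the two effects.

**Definition 5.1.** A design has *interference $v$* if for every $\eta\in(0,1)$ there is $\eta'\in(0,1)$ with the following property. For every function $t:\{0,1,\dots\}\to(0,1)$ there are $N_0,c_0>0$ such that, for large $p$, at least $c_0p$ indices $j$ admit a set $L\not\ni j$ and a vector $q$ vanishing on $L\cup\{j\}$ with
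$$|L|\le N_0,\qquad\|q\|_\infty\le t(|L|),\qquad\|q\|\le(1+\eta)/\sqrt v,$$
$$\|G_{LL}^{-1}G_{Lj}\|_1+x_j^\top P_L^\perp Xq\ge1+\eta'.\tag{5.1}$$

Making the variables in $L$ active has probability $\epsilon^{|L|}$, which is negligible on the scale $e^{-1/\epsilon}$. The exponent is therefore determined by $\|q\|$. Our first ingredient says that rank deficiency forces interference.

**Lemma 5.2.** *Every design satisfying (A1) has interference $v=(1-\delta)/\delta$. Here $\eta'$ depends only on $(\eta,\kappa)$, and $N_0,c_0$ depend only on $(\eta,t,\delta,\kappa)$.*

Our second ingredient turns interference into exceedances of the oracle. Define
$$\mathcal V(x)=\liminf_{p\to\infty}\frac1p\sum_k\mathbb P(k\notin S,\ |g_k|\ge x).$$

**Proposition 5.3.** *The following bounds hold uniformly over regular pairs $(\theta,\psi)$ and $\sigma\in[0,1]$.*

*(a) If $\sigma\ge\alpha\theta$ for some $\alpha>0$, then $\mathcal V(2\theta+\sigma)\ge c(\alpha)>0$.*

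*(b) For all $\epsilon\le\epsilon_0$, we have $\mathcal V(2\theta+\sigma)\ge\exp\{-C\epsilon^{-2}\log(1/\epsilon)\}$.*

*(c) Suppose that the design has interference $v$. For each $\eta\in(0,1)$ there are $\eta_1,\epsilon_1>0$ such that, for $\epsilon\le\epsilon_1$,*
$$\mathcal V\big(\theta+\eta_1(\theta+\sigma)\big)\ge\exp\Big\{-\frac{(1+\eta)^4}{2v\,m_\theta\,\epsilon}\Big\}.$$

Lemma 5.2 is proved in Section 5.3, and Proposition 5.3 in Appendices A.2 and A.3.

### 5.2 Main results on the trade-off

**Theorem 5.4.** *Under (A1)–(A3), with high probability every fit in $\mathcal F(u)$ satisfies $\mathrm{FDP}\ge e^{-C/\epsilon}$.*

**Theorem 5.5.** *For every $\eta>0$ there is $\epsilon_1>0$, depending only on $(\eta,\delta,\kappa,\epsilon_0,\Pi^*,u,R)$, such that the following holds. Under (A1)–(A3) with $\epsilon\le\epsilon_1$, with high probability every fit in $\mathcal F(u)$ satisfies*
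$$\mathrm{FDP}\ge\exp\Big\{-\frac{(1+\eta)\,\delta}{2(1-\delta)\,m(u)\,\epsilon}\Big\}.$$

*Proof of Theorems 5.4 and 5.5.* Consider the fits in $\mathcal F(u)$ with $\mathrm{FDP}<\gamma$. They have $|\hat S\setminus S|\le\gamma p$. We take $\gamma\log(1/\gamma)\le c\epsilon$ for a small constant $c$, and show that such fits do not exist when $\gamma$ is small enough. All statements below hold with high probability, simultaneously for these fits.

*Step 1: the pair $(\hat\theta,\hat\psi)$ is regular.* Apply Lemma 3.5 to the set of all pairs. By the choice of $c$ and $\zeta$, we can make $\|\hat z_S-z_S\|^2/|S|$ smaller than any prescribed constant. Since $\mathrm{TPP}\ge u$,
$$u|S|\hat\theta^2\le\|\hat z_S\|^2\le C|S|,$$
and so $\hat\theta\le C$.

By (3.2) and Lemma 3.4, there is a constant $t_0>0$ such that fewer than $|S|/R$ indices in $S$ have $|\hat z_i|\le t_0$. In case (a) of Definition 2.1, this forces $\hat\theta\ge t_0$. In case (b), Lemma 3.1 gives $\hat\theta\ge\lambda_0$ and $\|\hat\psi\|_\infty\le R\hat\theta$. Thus the pair is regular for a constant $R_1$, and $\hat\theta\ge\min\{t_0,\lambda_0\}$.

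*Step 2: exceedances force false discoveries.* Let $\mathcal C$ be a deterministic set of regular pairs with $\theta\ge\min\{t_0,\lambda_0\}$ that contains every $(\hat\theta,\hat\psi)$. Suppose that $\mathcal V(\theta+\eta_1(\theta+\sigma))\ge V_0$ on $\mathcal C$, and apply Lemma 3.5 to $\mathcal C$.

By Lemma 3.4, each oracle in the net has at least $V_0p/2$ null indices with $|g_k|\ge\theta+\eta_1(\theta+\sigma)/2$. An unselected index has $|\hat g_k|\le\theta+\zeta$. For small $\zeta$ we therefore obtain
$$(V_0/2-\gamma)\,\eta_1^2(\theta+\sigma)^2/16\le C(\theta+\sigma)^2\gamma\log(1/\gamma)+\zeta.$$
For small $\zeta$, this is impossible if
$$\gamma\log(1/\gamma)\le c\,\eta_1^2V_0.\tag{5.2}$$
Only $\zeta$, and hence the size of the net, depends on $\lambda_0$.

*Step 3: conclusion.* Fix $\eta\in(0,1)$, and choose $\theta'>\theta_u$ with $m_{\theta'}\ge m(u)/(1+\eta)$. Apply (3.5) to a function of $|z_i|$ that rises from $0$ at $\theta_u$ to $1$ at $\theta'$. Its mean under $\Pi^*$ is less than $u$. Hence $\mathrm{TPP}\ge u$ forces $\hat\theta\le\theta'$, provided that $\epsilon$ and $\gamma\log(1/\gamma)/\epsilon$ are small and $\sigma\le\sigma_0(\eta)$.

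In this case, Lemma 5.2 and Proposition 5.3(c) allow
$$V_0=\exp\{-(1+\eta)^5/(2v\,m(u)\epsilon)\},\qquad v=(1-\delta)/\delta.$$
If $\sigma>\sigma_0$, Proposition 5.3(a) allows the same $V_0$ for small $\epsilon$. The choice $\gamma=V_0^{1+\eta}$ satisfies (5.2) and the other smallness conditions when $\epsilon$ is small. Renaming $\eta$ proves Theorem 5.5.

This also proves Theorem 5.4 for $\epsilon$ below a constant. For the remaining values of $\epsilon$, use Proposition 5.3(b) with $\eta_1=1$ in Step 2. ∎

**Remark 5.6.** Neither $\delta<1$ nor the lower eigenvalue condition can simply be dropped. Without noise, the LASSO makes no false discoveries when $X=I_p$. When $X=[I_n,I_n]$, it has a minimizer that makes none.

### 5.3 Remaining lemma proof

*Proof of Lemma 5.2.* Let $P$ be the projection onto $\ker X$, so that $\operatorname{tr}P\ge p-n$. If $P_{kk}>0$, then
$$x_k=\sum_{i\ne k}a_ix_i,\qquad a_i=-P_{ik}/P_{kk},\qquad\|a\|^2=1/P_{kk}-1.\tag{5.3}$$
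We set $a_k=0$. Since $0\le P_{kk}\le1$, a positive fraction of the indices $k$, depending on $(\eta,\delta)$, satisfy $\|a\|\le(1+\eta/3)/\sqrt v$. Fix such a $k$, and put $\zeta=\eta/(30\kappa^{3/2})$ and $\eta'=\zeta/\kappa$.

Let $L_0=\emptyset$ and $L_{r+1}=L_r\cup\{i:|a_i|>t(|L_r|)/2\}$. For some $r\le\|a\|^2/\zeta^2$ we have $\|a_{L_{r+1}\setminus L_r}\|\le\zeta$. The size of $L_r$ is bounded by some $N_0$ that does not depend on $p$ or $k$. Put
$$A=L_r\cup\{k\},\qquad\Theta=G_{AA}^{-1},\qquad e_j=\Theta_{jj}-\sum_{l\ne j}|\Theta_{jl}|.$$
For $j\in A$ and $L=A\setminus\{j\}$, block inversion gives
$$1-\|G_{LL}^{-1}G_{Lj}\|_1=e_jd_j,\qquad d_j=1/\Theta_{jj}=\|P_L^\perp x_j\|^2\in[1/\kappa,1].$$

If $e_j\le-\zeta$ for some $j\in A$, then (5.1) holds for this $j$ with $q=0$.

Otherwise, let $f=G_{Ak}$, so that $f_k=1$ and $\|f\|^2\le\kappa$. Then
$$1=f^\top\Theta f\ge\sum_je_jf_j^2\ge e_k-\zeta\kappa.$$
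Take $j=k$ and $L=L_r$, and let $q$ be $(1+\eta/3)a$ restricted to the complement of $L_{r+1}$. This vector satisfies both norm constraints. By (5.3),
$$x_k^\top P_L^\perp Xq\ge(1+\eta/3)(d_k-\zeta\sqrt\kappa)\ge(1+\zeta\kappa+\zeta)d_k\ge e_kd_k+\eta',$$
which is (5.1).

In both cases, either $j=k$ or $|P_{jk}|$ exceeds a fixed positive number. Since $\sum_kP_{jk}^2\le1$, each $j$ arises from boundedly many $k$. Hence a positive fraction of the indices $j$ is obtained. ∎

## 6 TPP-FDP trade-off under a fixed design

We now show that the lower bound is attained. In addition to (A1), consider the following assumption.

- **(A4)** We have $\max_{i\ne j}|G_{ij}|\le(\log p)^{-2}$ and $\max_k\big|\sum_{i\neq k}G_{ik}^2-v\big|\to0$.

Since $\operatorname{tr}G^2\ge p^2/n$, we necessarily have $v\ge(1-\delta)/\delta$.

**Theorem 6.1.** *Assume (A1)–(A4). For every $\eta\in(0,1)$ and all sufficiently small $\epsilon$, the following statements hold with high probability.*

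*(a) Every fit in $\mathcal F(u)$ has $\mathrm{FDP}\ge\exp\{-(1+\eta)/(2v\,m(u)\epsilon)\}$.*

*(b) If $\sigma=0$, the LASSO with a suitable deterministic penalty has $\mathrm{TPP}\ge u$ and $\mathrm{FDP}\le\exp\{-(1-\eta)/(2v\,m(u)\epsilon)\}$.*

For (a), take $L=\emptyset$ and $q_i=(1+\eta/2)G_{ij}/v$ for $i\ne j$ in Definition 5.1. This shows that the design has interference $v$, and the proof in Section 5.2 applies unchanged. Part (b) is proved in Appendix A.4.

By standard concentration bounds, a column-normalized matrix with i.i.d. centered sub-Gaussian entries satisfies (A4) with $v=1/\delta$. Now take $n$ rows of a Haar orthogonal matrix, scaled by $\sqrt{p/n}$. Its Gram matrix satisfies $G^2=(p/n)G$, and with high probability it is entrywise within $O(\sqrt{\log p/p})$ of the identity. After column normalization, (A4) holds with $v=(1-\delta)/\delta$. We call this design a *random tight frame*.

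**Corollary 6.2.** *The exponent $\delta/(2(1-\delta)m(u))$ in Theorem 5.5 is optimal for every $\delta,u\in(0,1)$ and every prior in (A2). In the noiseless model, the LASSO attains it on a random tight frame.*

**Remark 6.3.** The infimum of $m(u)$ over priors is $u$. It is approached by mixtures of very strong and very weak signals. For Gaussian designs this gives the exponent $\delta/(2u)$, which agrees with the curve of [15] as $\epsilon\to0$. At $\delta=0.9$, the ratio used in the estimation experiments of [8], the optimal exponent is ten times the Gaussian one.

## 7 Discussion

Undersampling and convex shrinkage together force false discoveries on every design in our class. For a fixed design satisfying (A4), the gains of 2-level and general SLOPE over the LASSO are confined to a factor $e^{o(1/\epsilon)}$ in the FDP. This is compatible with the gains found in [7, 8] at moderate sparsity, near and beyond the Donoho–Tanner limit. A change of design, on the other hand, can change the exponent itself.

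Our results have the following limitations.

- We determine the exponent as $\epsilon\to0$, not the optimal curve at a fixed $\epsilon$.
- The smoothing width $s_0$ is arbitrary, but the constants depend on it. Exactly tied priors are not covered.
- When the TPP approaches one, we treat only SLOPE penalties with bounded $\lambda_1/\lambda_p$.
- Assumption (A1) excludes designs with small nearly dependent sets of columns, such as many sparse or Fourier designs.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 3.3–3.5

*Proof of Lemma 3.3.* Fix a unit vector $x$. Put $t=\beta_S+h$ and $Q(t)=x^\top\Gamma(t)$. The function $Q$ is odd and $\kappa$-Lipschitz, so $Q(t)$ is centered, and (i) follows from Fact B.1.

For (ii), let $f(c)=\mathbb E[Q(t)\mid c]$. By Gaussian concentration, $Q(t)-f(c)$ is $C'(s+\sigma)$-sub-Gaussian given $c$. It remains to treat $f$.

Let $t'$ differ from $t$ only in coordinate $i$, and put $z'=\mathcal T^{-1}(t')$. By the intermediate value theorem, there is $\tilde z$ that agrees with $z'$ outside $i$ and satisfies $\mathcal T(\tilde z)_i=t_i$. Put $\Delta=\psi(\tilde z_i)-\psi(z_i')$, so that $|\Delta|\le2A$. Let $M^{(i)}$ be the $i$th column of $M$ with its $i$th entry set to zero. Then $\mathcal T(\tilde z)=t+\Delta M^{(i)}$, and hence
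$$Q(t')=Q(t+\Delta M^{(i)})-\Delta x_i.$$
Thus an arbitrarily large change in one coordinate acts as a bounded shift of the others. If $c'$ differs from $c$ only in coordinate $i$, then
$$|f(c')-f(c)|\le2A|x_i|+\int_{-2A}^{2A}\mathbb E\big[|\nabla Q(t+rM^{(i)})^\top M^{(i)}|\,\big|\,c\big]\,dr.$$

Shifting $s\xi$ by $rM^{(i)}$ has a likelihood ratio with second moment at most $\exp(4A^2\kappa^2/s^2)$. By Cauchy–Schwarz, the integral is at most
$$C'A\,\big(\mathbb E[(\nabla Q(t)^\top M^{(i)})^2\mid c]\big)^{1/2}.$$
The gradient is now evaluated at the same point for all $i$, and the matrix with columns $M^{(i)}$ has norm at most $2\kappa$. Therefore $\sum_i\sup_{c_i'}|f(c')-f(c)|^2\le C'A^2$ for every $c$. Fact B.2 completes the proof. ∎

*Proof of Lemma 3.4.* With high probability, $|S|\le3\epsilon p/2$ and $\|g\|_\infty,\|w\|_\infty\le\log p$. Take two such realizations $(\beta,w)$ and $(\beta',w')$ that differ in $O(\sqrt p)$ coordinates. Let $I=\{i:\beta_i\ne\beta_i'\}$ and $\Delta=(\beta-b)-(\beta'-b')$. Then
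$$g-g'=G\Delta+X^\top(w-w').$$
For $i\notin I$, monotonicity gives $\Delta_i(g_i-g_i')\le0$. By (A1),
$$\|\Delta\|\le\kappa\big(\|(g-g')_I\|+\sqrt\kappa\|w-w'\|\big)=o(\sqrt p).$$
Hence $\|(z-z')_{I^c}\|=o(\sqrt p)$, and each of the two averages changes by $o(1)$.

By the bounded differences inequality, any two events whose probabilities are bounded below contain points at Hamming distance $O(\sqrt p)$. The averages therefore concentrate. Being bounded, they concentrate at their means. ∎

*Proof of Lemma 3.5.* Let $F=\hat S\setminus S$, $\Delta=\hat b-b$ and $d=\hat\psi(z_S)-\psi(z_S)$. Note that $\hat g-g=-G\Delta$.

Both $\hat\psi(x)$ and $x-\hat\psi(x)$ are non-decreasing, so $(\Delta_i+d_i)(\hat g_i-g_i-d_i)\ge0$ for $i\in S$. For $k\in F$ we have $\Delta_k\hat g_k\ge0$. Summing these inequalities and using $|S\cup F|\le2\epsilon_0p$, we get
$$\|\Delta\|^2/\kappa\le\Delta^\top G\Delta\le\big((\kappa+1)\|d\|+\|g_F\|\big)\|\Delta\|.$$
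The term $\|g_F\|$ is bounded by (3.3).

By the Arzelà–Ascoli theorem, for each $A>0$ we can choose a finite $\mathcal N\subset\mathcal C$ that always contains a pair with $|\psi-\hat\psi|\le1/A$ on $[-A,A]$. When $\theta$ is bounded, we can also arrange $|\theta-\hat\theta|\le\zeta$. Outside $[-A,A]$ we have $|\psi(x)-\hat\psi(x)|\le|x|$.

At most $Cp/A^2$ indices in $S$ have $|z_i|>A$. By (3.3), $\|d\|^2\le Cp(\log A)/A^2$ for large $A$. Taking $A$ large enough finishes the proof. ∎

### A.2 Proof of Proposition 5.3(a) and (b)

(a) Given $S$, the first term of (3.1) is Gaussian with variance at least $\sigma^2/\kappa$. It is independent of the second term, which depends on $w$ only through $X_S^\top w$. Since $2\theta+\sigma\le(2/\alpha+1)\sigma$, the claim follows.

(b) By (a), we may assume $\sigma\le\theta$ and work in the normalized model with a fixed $s$. It suffices to bound $\mathcal V(3)$ from below.

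A positive fraction of the indices $k$ satisfy (5.3) with $\|a\|\le C$. Fix one of them, and put $L=\{i:|a_i|>t\}$ for a number $t$ chosen below. Condition on $L\subset S$ and $k\notin S$.

For $i\notin S\cup\{k\}$, the regression coefficient $B_{ki}$ computed for the support $S\cup\{i\}$ equals $x_k^\top P_S^\perp x_i/\|P_S^\perp x_i\|^2$. Moreover,
$$\sum_{i\notin S\cup\{k\}}a_i\,x_k^\top P_S^\perp x_i=\|P_S^\perp x_k\|^2\ge1/\kappa.$$
Let $U=\sum_{i\in S\setminus L}|a_iB_{ki}|$. By independence of the inclusion indicators, for large $p$,
$$\mathbb EU=\frac\epsilon{1-\epsilon}\,\mathbb E\sum_{i\notin S\cup\{k\}}\big|a_iB_{ki}(S\cup\{i\})\big|\ge\frac\epsilon\kappa.$$
Since $U\le C$, we have $U\ge\epsilon/(2\kappa)$ with probability at least $c\epsilon$. Fix such an $S$.

Apply Lemma 4.1 with $\Lambda=\kappa^2I$ and $\alpha=1$. Call $i$ *free* if $|\omega_i|\ge c_1$ and $|H_i|\le C_1$. By (3.2) and Lemma 4.1(iii), we can choose these constants so that each $i$ is free with probability at least $3/4$. By Markov's inequality, with probability at least $1/4$ the free indices contribute at least half of $U$, and $\sum_iB_{ki}^2\omega_i^2\le C_2$.

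Condition on $\mathcal G$ within this event. Suppose that the conditional mean of $g_k$ is non-negative; the other case is symmetric. For each free $i\in S\setminus L$, shift the mean of $\tau_i$ by
$$\tfrac12(1-\tanh C_1)\,\frac{|a_i|}t\,\operatorname{sign}(B_{ki}\omega_i).$$
This defines a product law with relative entropy at most $C/t^2$. Under it, $g_k$ has mean at least $c\epsilon/t$ and variance at most $C_2$.

Take $t$ to be a small multiple of $\epsilon$. Then $g_k\ge3$ has probability at least $3/4$ under the new law. By Fact B.3, it has probability at least $e^{-C/\epsilon^2}$ under the original one. Finally, the initial conditioning has probability $(1-\epsilon)\epsilon^{|L|}$, where $|L|\le C/\epsilon^2$. ∎

### A.3 Proof of Proposition 5.3(c)

Work in the normalized model. Take $\eta'$ from Definition 5.1. The small constant $s$ will be chosen at the end, independently of $L$.

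Let $(j,L,q)$ satisfy (5.1) and $\|q\|\le(1+\eta)/\sqrt v$. We show that there is $t=t(|L|)>0$ such that, if $\|q\|_\infty,\sigma,\epsilon\le t$ and $p$ is large, then
$$\mathbb P(j\notin S,\ |g_j|\ge1+\eta'/2)\ge\exp\Big\{-\frac{(1+\eta)^3}{2v\,m_\theta\,\epsilon}\Big\}.\tag{A.1}$$

This suffices. Indeed, apply Definition 5.1 with this function $t$, and take $\eta_1=\eta'/4$. The factor $c_0$ is absorbed into the exponent when $\epsilon$ is small. Normalized noise levels above $\min_{r\le N_0}t(r)$ are covered by part (a).

Below, $o(1)$ denotes a quantity that tends to zero in $\mathbb Q$-probability as $t\to0$, where $\mathbb Q$ is defined in Step 1. Here $s$ and $|L|$ are fixed, and the convergence is uniform in everything else once $p$ is large. Constants written as $C$ depend on neither $s$ nor $L$.

*Step 1: tilting the support.* Define
$$\mu_i=\max\{s,\min(|c_i|,1)\},\qquad m=\mathbb E\mu_i^2\ge m_\theta-2s\ge c,\qquad\sinh\phi_i=\frac{|q_i|\mu_i}{\epsilon m}.$$
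Under $\mathbb Q$, let $L\subset S$ and $j\notin S$. Every other index $i$ belongs to $S$ independently with probability $\pi_i=\epsilon\,\mathbb E\cosh\phi_i$, and the law of $|c_i|$ is reweighted in proportion to $\cosh\phi_i$. The reweighting density lies in $[s,1/s]$, and
$$\pi_i\le\epsilon+C|q_i|\le Ct.$$
Since $\|q\|_1=O(\sqrt p)$, we still have $|S|\le3\epsilon p/2$ with high probability. Put $T=S\setminus L$ and
$$\mathcal L_1=\log\frac{d\mathbb Q}{d\mathbb P},\qquad\mathcal L_2=\sum_{i\in T}(\phi_i\tanh\phi_i-\log\cosh\phi_i),$$
$$\mathcal I=\frac{\|q\|^2}{2\epsilon m}=\frac\epsilon2\sum_i\mathbb E\sinh^2\phi_i.$$
Then
$$\mathcal L_1+\mathcal L_2\le\sum_{i\in T}\phi_i\tanh\phi_i-\sum_{i\notin S\cup\{j\}}(\pi_i-\epsilon)+(|L|+1)\log(1/\epsilon).$$

We use the inequalities
$$\phi\sinh\phi-\cosh\phi+1\le\tfrac12\sinh^2\phi,\qquad\cosh\phi-1\le\tfrac12\sinh^2\phi.$$
They show that the difference of the two sums has $\mathbb Q$-mean at most $(1+Ct)\mathcal I$. The first sum alone has mean at most $2\mathcal I$. Since $\phi^2\le2\cosh\phi$, both sums have variance $O(1/\epsilon)$. Hence
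$$\mathcal L_1+\mathcal L_2\le\mathcal I+o(1)/\epsilon,\qquad\mathcal L_2\le2\mathcal I+o(1)/\epsilon.\tag{A.2}$$

*Step 2: a weighted norm bound.* Let $\ell_i=\min\{1,|q_i|/(\epsilon m)\}$. These weights are deterministic and satisfy
$$\tanh\phi_i\le\ell_i,\qquad\pi_i\ell_i\le C|q_i|,\qquad\pi_i\ell_i^2\le C\min\{|q_i|,q_i^2/\epsilon\}.$$
We claim that $\Omega=\|M_{ST}\operatorname{diag}(\ell_T)\|_{\infty\to2}$ satisfies
$$\mathbb E_{\mathbb Q}\Omega\le C(1+|L|).\tag{A.3}$$
The argument follows the scheme of Bourgain and Tzafriri; see [6, 18].

Let $A=G-I$. Since $M=-KA_{SS}$, it suffices to bound $A_{ST}\operatorname{diag}(\ell_T)$. Each row $l\in L$ contributes at most $\sum_i\pi_i\ell_i|A_{li}|\le C$ in expectation.

For the rows in $T$, we use that $A$ has zero diagonal. Averaging over a random bipartition of the indices allows us to replace the row set by an independent copy $T'$, at the cost of a factor $4$. Symmetrization and contraction give
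$$\mathbb E\sup_{\substack{\|x\|\le1\\ \operatorname{supp}x\subset T'}}\sum_{l\in T}\ell_l|(Ax)_l|\le C\kappa\|q\|+2\Big(\sum_{i,l}\pi_iA_{il}^2\pi_l\ell_l^2\Big)^{1/2}.$$
The double sum is at most $C\sum_{i,l}A_{il}^2(q_l^2+|q_iq_l|)\le C\kappa\|q\|^2$. This proves (A.3).

*Step 3: the regression coefficients.* Put $\rho_i=x_j^\top P_L^\perp x_i$. Then $\|\rho\|^2\le\kappa$ and $\mathbb E_{\mathbb Q}\|\rho_T\|^2\le Ct$. Multiplying by $G_{SS}$ verifies the identity
$$B_j=\big(G_{LL}^{-1}G_{Lj},\ \rho_T\big)+M_{ST}\rho_T.$$
Using the symmetry of $M$ and (A.3), we deduce that
$$\sum_{i\in T}\ell_i|B_{ji}-\rho_i|\le\Omega\|\rho_T\|=o(1),\tag{A.4}$$
$$\|B_{jL}-G_{LL}^{-1}G_{Lj}\|_1=o(1),\qquad\sum_{i\in T}B_{ji}^2\omega_i^2=o(1).\tag{A.5}$$

*Step 4: most relevant fields are small.* Let $T_+=\{i\in T:\ell_i>0\}$. By Fact B.4, there is a diagonal matrix
$$\Delta\succeq\operatorname{diag}(\ell_{T_+})\,(M^2)_{T_+T_+}\operatorname{diag}(\ell_{T_+})\quad\text{with}\quad\operatorname{tr}\Delta\le2\Omega^2.$$
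Put $\Lambda_{ii}=2\Delta_{ii}/\ell_i^2$ on $T_+$, and $\Lambda_{ii}=2\kappa^2$ elsewhere. A positive semidefinite matrix split into two blocks is at most twice its block diagonal, so $\Lambda\succeq M^2$.

Apply Lemma 4.1 with $\alpha=\sqrt t$. Call $i$ *bad* if $|H_i|>s$ or $|z_i-\beta_i|>s$. Given $S$, this has probability at most $C_s(\sigma+\sqrt{r_i})$. Therefore
$$\mathbb E_{\mathbb Q}\Big[\sum_{i\in T\text{ bad}}\ell_i|\rho_i|\,\Big|\,S\Big]\le C_s\Big(t^{1/4}\sum_{i\in T}\ell_i|\rho_i|+t^{-1/4}\,\Omega\|\rho_T\|\Big)=o(1).\tag{A.6}$$
For $l\in L$, the same lemma gives $\mathbb E_{\mathbb Q}|H_l|\le C_st^{-1/2}$. Since $\epsilon\le t$,
$$\sum_{l\in L}|H_l|=o(1)/\epsilon.\tag{A.7}$$

If $i$ is not bad, then $|\omega_i|\ge\min(|z_i|,1)\ge(\mu_i-2s-s|\xi_i|)_+$. Let $T_0=\{i\in T:|H_i|\le s\}$. By (A.4) and (A.6),
$$\begin{aligned}\sum_{i\in T_0}|B_{ji}\omega_i|\tanh\phi_i&\ge\sum_{i\in T}|\rho_i|(\mu_i-2s-s|\xi_i|)_+\tanh\phi_i-o(1)\\&\ge q^\top\rho-Cs-o(1).\end{aligned}\tag{A.8}$$
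For the last inequality, note that the second sum has independent terms. Its variance is at most $Ct$, and its mean is at least $(1-3s/m)\sum_i|q_i\rho_i|$.

*Step 5: the coordinates in $L$.* Condition on $S$, $c$, $w$ and $\xi_T$. By Lemma 3.2, the map $\xi_L\mapsto z_L$ is a bi-Lipschitz bijection of $\mathbb R^L$, with constants depending only on $s$ and $\kappa$.

Some point with $\min_l|z_l|\ge2$ lies within distance $2\sqrt{|L|}$ of the image of $0$. Hence a ball of fixed radius, at bounded distance from $0$, is mapped into $\{\min_l|z_l|\ge1\}$. It follows that $\min_{l\in L}|\omega_l|\ge1$ with $\mathbb Q$-probability at least some $p_L>0$ that does not depend on $t$.

For small $t$, there is therefore an event $\mathcal E\in\mathcal G$ with $\mathbb Q(\mathcal E)\ge p_L/2$ on which $\min_l|\omega_l|\ge1$ and the bounds (A.2), (A.5), (A.7) and (A.8) hold with $s^3$ in place of $o(1)$.

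*Step 6: tilting the signs.* Condition on $\mathcal G$ within $\mathcal E$. The conditional laws under $\mathbb P$ and $\mathbb Q$ coincide. By (3.1),
$$g_j=Y_0+\sum_{l\in L}B_{jl}\omega_l\tau_l,\qquad Y_0=x_j^\top P_S^\perp w+\sum_{i\in T}B_{ji}\omega_i\tau_i.$$
Suppose that $Y_0$ has non-negative conditional mean; the other case is symmetric. For each $i\in T_0$, add $\phi_i\operatorname{sign}(B_{ji}\omega_i)$ to the field $H_i$.

For $|H|\le s$, the ratio $\operatorname{sech}^2(H+x)/\operatorname{sech}^2(x)$ lies in $[e^{-2s},e^{2s}]$. Integrating over $x$ shows that the mean of $B_{ji}\omega_i\tau_i$ rises by at least $e^{-2s}|B_{ji}\omega_i|\tanh\phi_i$. It also shows that the total relative entropy is at most $e^{2s}\mathcal L_2$.

By (A.5), (A.8) and Chebyshev's inequality, $Y_0\ge q^\top\rho-Cs$ has probability at least $1-s$ under the new law. Fact B.3 gives
$$\mathbb P(Y_0\ge q^\top\rho-Cs\mid\mathcal G)\ge\exp\{-(1+Cs)(\mathcal L_2+1)\}.$$

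Independently, all the terms indexed by $L$ are non-negative with probability at least $\prod_{l\in L}\frac12e^{-2|H_l|}$. When both events occur, (5.1) and (A.5) give $g_j\ge1+\eta'-Cs$.

Multiply by $e^{-\mathcal L_1}$ and integrate over $\mathcal E$ with respect to $\mathbb Q$. By (A.2) and (A.7),
$$\mathbb P(j\notin S,\ |g_j|\ge1+\eta'-Cs)\ge c\,2^{-|L|}p_L\exp\{-\mathcal I-Cs/\epsilon\}.$$
Recall that $\mathcal I\le(1+\eta)^2/(2v(m_\theta-2s)\epsilon)$. First choose $s$ small in terms of $\eta$ and $\eta'$. Then decrease $t(|L|)$, and with it $\epsilon$, to absorb the prefactor. This proves (A.1). ∎

### A.4 Proof of Theorem 6.1(b)

Fix a small $\eta$. Choose $\theta\in(\theta_u/2,\theta_u)$ with $m_\theta\le(1+\eta)m(u)$. We use the LASSO with penalty $\theta$, and the oracle with $\psi(x)=\operatorname{sign}(x)\min(|x|,\theta)$.

*Step 1: the oracle has few exceedances.* Fix a small $\alpha>0$. By Fact B.5, $\|M\|\le\alpha$ with high probability once $\epsilon$ is small. Condition on $k\notin S$, put $\rho=G_{Sk}$, and write
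$$g_k=\rho^\top\psi(\beta_S)+f(\beta_S),\qquad f=(\rho+M\rho)^\top\Gamma-\rho^\top\psi.$$
By (A4), $\|\rho\|^2=\epsilon v+o_{\mathbb P}(1)$. By Lindeberg's theorem, the first term converges in law to $N(0,\epsilon v\,m_\theta\theta^2)$. These limits, and those below, are uniform in $k$.

Let $D$ and $D_0$ be the diagonal matrices with entries $\mathbf 1\{|z_i|<\theta\}$ and $\mathbf 1\{|\beta_i|<\theta\}$. The Jacobian of $\Gamma$ is $D(I+MD)^{-1}$ almost everywhere, so
$$\|\nabla f\|\le\|(D-D_0)\rho\|+C\alpha\|\rho\|.$$
The matrices $D$ and $D_0$ can differ at $i$ only if $\big||\beta_i|-\theta\big|\le\sqrt\alpha$ or $|z_i-\beta_i|\ge\sqrt\alpha$. The sum of $\rho_i^2$ over indices of the first kind is at most $C\sqrt\alpha\,\epsilon+o_{\mathbb P}(1)$.

For the second kind, consider $(\sum_i\rho_i^2(z_i-\beta_i)^2)^{1/2}$. By (3.4), its mean given $S$ is at most $C\alpha\|\rho\|$. By (A4), it is an $o(1)$-Lipschitz function of $\beta_S$, so it concentrates. Altogether,
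$$\|\nabla f\|^2\le C\sqrt\alpha\,\epsilon+o_{\mathbb P}(1).$$

The function $f$ is odd, and $\|\nabla f\|\le C$ always holds. Fact B.1 and Chernoff's bound give
$$\limsup_p\mathbb P(|f|>\eta\theta)\le2\exp\{-c\eta^2/(\sqrt\alpha\,\epsilon)\}.$$
Choosing $\alpha$ small, we obtain
$$\limsup_p\max_k\mathbb P\big(k\notin S,\ |g_k|\ge(1-2\eta)\theta\big)\le\gamma:=4\exp\Big\{-\frac{(1-3\eta)^2}{2v\,m_\theta\,\epsilon}\Big\}.$$
Let $U=\{k\notin S:|g_k|>(1-\eta)\theta\}$. By Lemma 3.4 and (3.3), with high probability $|U|\le2\gamma p$ and $\|g_U\|^2\le Cp\gamma\log(1/\gamma)$.

*Step 2: the LASSO is close to the oracle.* Let $\hat b$ be any LASSO solution, and put $\Delta=\hat b-b$. Monotonicity of the subdifferential on $S$, together with $\Delta_k\hat g_k=\theta|\Delta_k|$ outside $S$, gives
$$\|X\Delta\|^2+\eta\theta\|\Delta_{(S\cup U)^c}\|_1\le\|g_U\|\|\Delta\|.$$
Let $I$ consist of $S\cup U$ and the indices of the $\lfloor\epsilon_0p/4\rfloor$ largest remaining entries of $|\Delta|$. For small $\epsilon$, we have $|I|\le2\epsilon_0p$ and
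$$\|\Delta_{I^c}\|\le C\|\Delta_{(S\cup U)^c}\|_1/\sqrt p\le\|\Delta\|/(4\kappa).$$
By (A1), $\|X\Delta\|\ge\|\Delta\|/(2\sqrt\kappa)$, and hence $\|\Delta\|\le4\kappa\|g_U\|$.

Every false discovery $k$ outside $U$ has $|\hat g_k-g_k|\ge\eta\theta$. Therefore
$$|\hat S\setminus S|\le|U|+\kappa^2\|\Delta\|^2/(\eta\theta)^2\le C\eta^{-2}p\,\gamma\log(1/\gamma).$$

The ratio $\|\hat z_S-z_S\|^2/|S|$ is exponentially small in $1/\epsilon$, and $\mathbb P(|\Pi^*|>\theta)>u$. Thus (3.5) gives $\mathrm{TPP}\ge u$ for small $\epsilon$. Dividing the last display by $u|S|$ and renaming $\eta$ completes the proof. ∎

## Appendix B: Auxiliary results

**Fact B.1.** A compactly supported law on $\mathbb R$ convolved with a non-degenerate Gaussian satisfies a log-Sobolev inequality [24]. Reweighting by a density with values in $[s,1/s]$ multiplies the constant by at most $s^{-2}$ [13]. Under a product of laws with log-Sobolev constant $A^2$, every Lipschitz $f$ satisfies
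$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{C_0A^2\|\nabla f\|^2},$$
where $C_0$ is universal [3].

**Fact B.2** ([5, Theorem 6.7], applied to $\pm f$). Let $c$ have independent coordinates. Suppose that $\sum_i\sup_{c_i'}|f(c')-f(c)|^2\le A^2$ everywhere, where $c'$ differs from $c$ only in coordinate $i$. Then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-x^2/(2A^2)}$.

**Fact B.3** (data processing). For any laws $P,Q$ and any event $\mathcal E$ with $Q(\mathcal E)>0$,
$$P(\mathcal E)\ge\exp\{-(\mathrm{KL}(Q\|P)+\log2)/Q(\mathcal E)\}.$$

**Fact B.4** (Pietsch factorization; see [18]). For every real matrix $A$, there is a diagonal matrix $\Delta\succeq A^\top A$ with $\operatorname{tr}\Delta\le\frac\pi2\|A\|_{\infty\to2}^2$.

**Fact B.5** ([6, 17]). For all $\alpha,\kappa>0$, there is $\epsilon'>0$ with the following property. Let $A$ be a $p\times p$ matrix with $\|A\|\le\kappa$ and entries bounded in absolute value by $(\log p)^{-2}$. If $S$ contains each index independently with probability $\epsilon\le\epsilon'$, then $\mathbb P(\|A_{SS}\|>\alpha)\to0$ as $p\to\infty$.
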